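# How much of a point cloud can a dual-equivariant quantum circuit see?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid network HyQuRP encodes $N$ points in $N$ singlet pairs and processes them with gates equivariant under rotations and pair permutations. We ask how many real numbers about the cloud can influence the outputs of such circuits at accuracy $\varepsilon$. We determine this number up to constant factors, allowing any depth and all symmetric observables. With $L=\log(1/\varepsilon)$, its maximum over $N$ has order $(L/\log L)^3$. For clouds that are not nearly flat, it has order $\min\{N,(1+L/\log N)^3\}$, so it eventually decreases as points are added. On such clouds, every pair feature of HyQuRP is determined up to $O(N^{-1/2})$ by its two points and 35 pooled moments. We also construct fixed shapes that defeat any prescribed polynomial shot budget, and show that the published generators cannot distinguish mirror images.

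## I. Introduction

Symmetry is a standard source of inductive bias in quantum machine learning [2, 3]. Permutation symmetry is especially well understood. It leaves an operator space of polynomial dimension, which gives guarantees on training and generalization [4] and polynomial-time classical simulation [5, 6].

Park and Park [1] combined permutation and rotation symmetry by assigning a singlet pair to each point of a 3D cloud. They characterized the gates that commute with both actions, called *dual-equivariant*, and built the classifier HyQuRP from them. HyQuRP performs well on clouds of four to six points. Its authors suggest that the exponentially large Hilbert space may add expressivity, and they leave dense clouds open.

Neither the dimension of the Hilbert space nor that of the gate space tells us how much of the *input* survives the symmetry constraints. A cloud has only $3N$ coordinates, so counting suggests that little is lost. Expectation values, however, are measured with finite accuracy. How many numbers must one know about a cloud to predict the outputs of every dual-equivariant circuit to that accuracy?

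In this paper, we first show that clouds with equal low-order moments have nearly equal symmetrized states. We then construct large families of clouds that remain distinguishable by observables invariant under both symmetries. The two bounds match, and we apply them to HyQuRP.

Our contributions are the following.

- We prove a trace-norm bound for symmetrized product states with matching moments. Its exponent in $N$ is optimal.
- We determine the effective input dimension of dual-equivariant circuits up to constant factors (Theorem 3). It is bounded independently of $N$ and of the depth.
- We derive limitations of the full HyQuRP pipeline, including its classical head.

## II. Preliminaries

### A. Singlet-pair encoding

A cloud is a tuple $\mathsf P=(p_1,\dots,p_N)$ in the closed unit ball of $\mathbb R^3$. HyQuRP applies $\exp(i\,p\cdot\vec\sigma/\Theta)$ to one qubit of a singlet $|\psi^-\rangle$. In the orthonormal basis $e_0=|\psi^-\rangle$, $e_a=i(\sigma_a\otimes I)|\psi^-\rangle$, the resulting state is the real unit vector

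$$
q(p)=(\cos\theta,\ \omega\sin\theta)\in\mathbb R^4,\qquad \theta=|p|/\Theta,\quad \omega=p/|p|.
$$

A global $\mathrm{SU}(2)$ rotation acts on each pair as $1\oplus R$ with $R\in\mathrm{SO}(3)$. We denote this matrix by $R$ as well. We write $q_i=q(p_i)$, $\rho_i=q_iq_i^{T}$ and $|\psi_{\mathsf P}\rangle=\bigotimes_i q_i$.

We fix $\Theta>4/\pi$, which includes the value $1.7$ used in [1]. Any two encoded states then satisfy

$$
\tfrac12\|\rho_i-\rho_j\|_1\le\eta:=\sin(2/\Theta)<1. \tag{1}
$$

Positive constants $c,C$ depend only on $\Theta$ and may change from line to line.

### B. Moments and leverage

The $k$-th *moment* of a cloud is $M_k(\mathsf P)=\sum_i\rho_i^{\otimes k}$. It consists of the $\binom{2k+3}{3}$ sums of monomials of degree $2k$ in $q$. It determines the lower moments by partial trace, and in particular the mean state $\bar\rho=M_1/N$.

A cloud is *$\gamma$-spread* if $\bar\rho\succeq\gamma I$. For $\gamma>0$, this means that the radially rescaled points $\omega_i\tan\theta_i$ do not concentrate near a plane. Every cloud is $0$-spread. We set $\gamma_0=\frac14\sin^2(1/(2\Theta))$.

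Negative powers of $\bar\rho$ are taken on its support. There the operators $E_j=\bar\rho^{-1/2}\rho_j\bar\rho^{-1/2}/N$ form the pretty good measurement [7]. The *leverage* of the point $p_i$ is

$$
\ell_i=\operatorname{Tr}(\rho_iE_i)=(q_i^T\bar\rho^{-1/2}q_i)^2/N .
$$

It depends only on $p_i$, $\bar\rho$ and $N$. It is continuous in $\mathsf P$, because $\sqrt{\ell_i}$ is a diagonal entry of the square root of the Gram matrix $(q_i\cdot q_j)$. Moreover,

$$
\sum_i\ell_i\le\sum_i\operatorname{Tr}E_i\le4,\qquad \ell_i\le\frac1{\gamma N}\ \text{ for $\gamma$-spread clouds}. \tag{2}
$$

### C. Features and summaries

Let $J\subseteq\{1,\dots,N\}$ with $|J|\le2$. A *$J$-feature* is a function $f(\mathsf P)=\langle\psi_{\mathsf P}|O|\psi_{\mathsf P}\rangle$, where $O$ is Hermitian and $\|O\|\le1$. We require $O$ to commute with global $\mathrm{SU}(2)$ and with the pair permutations fixing each index of $J$. The $\emptyset$-features are called *invariant features*.

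HyQuRP applies a dual-equivariant circuit $\mathcal C$ and measures

$$
H^\pm_{ij}=\sum_{a=1}^3(\sigma_a^{i,0}\pm\sigma_a^{i,1})(\sigma_a^{j,0}\pm\sigma_a^{j,1}),
$$

where $(i,0)$ and $(i,1)$ are the qubits of pair $i$. Let $f_{ij}^\pm$ be the expectation of $\mathcal C^\dagger H_{ij}^\pm\mathcal C$. Then $f_{ij}^\pm/12$ is an $\{i,j\}$-feature, whatever the depth and parameters of $\mathcal C$.

An *$\varepsilon$-summary* on a class of clouds is a continuous map $\mathcal S$ into $\mathbb R^D$ such that, for every $J$ and every $J$-feature $f$,

$$
\mathcal S(\mathsf P)=\mathcal S(\mathsf P')\ \text{ and }\ p_j=p'_j\ (j\in J)\quad\Longrightarrow\quad|f(\mathsf P)-f(\mathsf P')|\le\varepsilon .
$$

Every feature is then within $\varepsilon$ of a function of $\mathcal S(\mathsf P)$ and the points indexed by $J$. The same summary must serve all circuits.

The *effective dimension* $D_\gamma(N,\varepsilon)$ is the least $D$ for which the $\gamma$-spread clouds of $N$ points have an $\varepsilon$-summary. The identity map gives $D_\gamma\le3N$.

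## III. Theory of the effective dimension

In this section, we state two propositions and combine them to determine $D_\gamma$. Their full proofs are given in Appendices A and B.

### A. Constraints from permutation symmetry

Let $\Omega^J_{\mathsf P}$ be the average of $\bigotimes_{i\notin J}\rho_i$ over all orderings of its factors. Every $J$-feature can be written as

$$
f(\mathsf P)=\operatorname{Tr}\Big[O\Big(\bigotimes_{j\in J}\rho_j\otimes\Omega_{\mathsf P}^J\Big)\Big].
$$

For clouds that agree on $J$, it therefore changes by at most $\|\Omega^J_{\mathsf P}-\Omega^J_{\mathsf P'}\|_1$.

**Proposition 1.** *Let $k\ge2$ and $0<m\le N$. Suppose that $\mathsf P$ and $\mathsf P'$ agree on $J$, that $M_k(\mathsf P)=M_k(\mathsf P')$, and that their points of leverage greater than $1/m$ form the same multiset. Then*

$$
\|\Omega^J_{\mathsf P}-\Omega^J_{\mathsf P'}\|_1\le(Ck/m)^{(k-1)/2}.
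$$

*For $\gamma$-spread clouds, the leverage condition holds automatically with $m=\gamma N$.*

*Proof sketch.* We bound the trace norm by a weighted Hilbert–Schmidt norm. By symmetry, this norm is an integral over $\mathbb C^{15}$ involving two products of affine functions. Equation (1) confines the integral to a neighborhood of the origin. There the logarithms of the two products agree through order $k$. The details are in Appendix A. ∎

### B. Families of distinguishable clouds

Proposition 1 does not use rotational symmetry, which could in principle hide much more. The next result shows that order $k^3$ directions remain visible at accuracy $N^{-O(k)}$.

**Proposition 2.** *There are constants $k_0,C_0$ with the following property. For $k\ge k_0$ and $N\ge C_0k^3$, there is a continuous family of $\gamma_0$-spread clouds $\mathsf P_g$, indexed by the unit sphere of a Euclidean space of dimension at least $k^3/20$, such that for each $g$ some invariant feature satisfies*

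$$
|f(\mathsf P_g)-f(\mathsf P_{-g})|\ge N^{-C_0k}.
$$

*Proof sketch.* We move the points of an isotropic cloud radially by a small vector $h\in\mathbb R^N$. We construct about $k^3/6$ invariant statistics whose leading terms are quadratic forms in $h$. Taking $h$ proportional to $g_0\pm g$, for a suitable fixed $g_0$, turns these into linear forms in $g$. A dimension count shows that a constant fraction remain independent, with controlled coefficients. The details are in Appendix B. ∎

### C. The dimension formula

**Theorem 3.** *Let $L=\log(1/\varepsilon)$, with $\varepsilon$ sufficiently small.*

*(a) Fix $0<\gamma\le\gamma_0$. For $N\ge N_0$,*

$$
D_\gamma(N,\varepsilon)\asymp\min\Big\{N,\ \Big(1+\frac{L}{\log N}\Big)^3\Big\},
$$

*where $N_0$ and the implied constants depend only on $\gamma$ and $\Theta$.*

*(b) For arbitrary clouds,*

$$
\sup_N D_0(N,\varepsilon)\asymp\Big(\frac{L}{\log L}\Big)^3 .
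$$

*Proof.* **Upper bound in (a).** Put $k=1+\lceil4L/\log N\rceil$. If $k^3\ge N$, use the identity map. Otherwise $Ck/(\gamma N)\le N^{-1/2}$ for large $N$. By Proposition 1, the map $M_k$ is a summary with error at most $N^{-(k-1)/4}\le\varepsilon$. It has $O(k^3)$ entries.

**Upper bound in (b).** Put $m=L^{5/4}$ and $k=1+\lceil8L/\log L\rceil$. If $N<m$, use the identity map. Otherwise write $p_i=(x_i,y_i,z_i)$, and let $\mathcal S$ consist of $M_k$ and the real and imaginary parts of

$$
\sum_i\max\{\ell_i-1/m,\,0\}\,(x_i+\mathrm i y_i)^az_i^b,\qquad a+b\le8m. \tag{3}
$$

This map is continuous and has $O(k^3+m^2)=O((L/\log L)^3)$ entries.

Suppose that $\mathcal S(\mathsf P)=\mathcal S(\mathsf P')$. By (2), the two clouds together have fewer than $8m$ points of leverage greater than $1/m$. Products of affine functions of $x+\mathrm iy$ and $z$ interpolate any function on these points in degree at most $8m$. Hence the weighted atomic measures in (3) coincide.

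The clouds have the same $\bar\rho$, so a given point has the same weight in both. Their multisets of high-leverage points are therefore equal. For large $L$ we have $Ck/m\le L^{-1/4}$, and Proposition 1 bounds the error by $L^{-(k-1)/8}\le\varepsilon$.

**Lower bounds.** Put

$$
k=\Big\lfloor\min\Big\{(N/C_0)^{1/3},\ \frac{L}{2C_0\log N}\Big\}\Big\rfloor .
$$

Suppose that $k\ge k_0$ and that $\mathcal S$ is a continuous map into $\mathbb R^D$ with $D<k^3/20$. The Borsuk–Ulam theorem, used as in [8], gives $g$ with $\mathcal S(\mathsf P_g)=\mathcal S(\mathsf P_{-g})$. Since $N^{-C_0k}\ge\sqrt\varepsilon>\varepsilon$, Proposition 2 shows that $\mathcal S$ is not an $\varepsilon$-summary.

If $k<k_0$, the right-hand side of (a) is bounded, so it suffices to show $D_\gamma\ge1$. Consider spread clouds on the spheres of radii $1/2$ and $1$. Their mean singlet fractions differ by a positive constant, and this fraction is an invariant feature. Thus a constant map is not a summary.

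Finally, $D_0\ge D_{\gamma_0}$, and taking $N=\lceil L^3\rceil$ in (a) gives the lower bound in (b). ∎

For spread clouds, the effective dimension thus grows linearly until $N$ has order $(L/\log L)^3$, and then falls. It is bounded whenever $\varepsilon$ is a fixed inverse power of $N$.

### D. Example

We check that the exponent in Proposition 1 is optimal, even for invariant features. A *spherical $t$-design* is a finite set on $S^2$ whose average agrees with the uniform average on polynomials of degree at most $t$. By [9], one exists with exactly $n$ points for every $n\ge Ct^2$.

Fix $k\ge2$. Choose two sets of $k+1$ values of $\sin^2\theta$, with radii in $(1/2,1)$, whose power sums agree through order $k$ and differ at order $k+1$. The roots of two polynomials that differ by a small constant will do. For each set, form a cloud by placing a $2k$-design of $N/(k+1)$ points on each corresponding sphere.

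The spherical average of a monomial of degree $2k$ in $q$ is a polynomial of degree at most $k$ in $\sin^2\theta$. The two clouds are therefore $\gamma_0$-spread and have equal $M_k$.

Let $\hat n$ count the pairs that are not in the singlet state. It commutes with both symmetries, and

$$
\langle e^{i\hat n/\sqrt N}\rangle=\prod_j\big(1+(e^{i/\sqrt N}-1)\sin^2\theta_j\big).
$$

For both clouds, this product has modulus bounded away from zero. The logarithms of the two products differ by order $N\cdot N^{-(k+1)/2}$. Hence the real or imaginary part is an invariant feature that differs by order $N^{-(k-1)/2}$.

## IV. Application to HyQuRP

### A. Pair features in the dense regime

Proposition 1 applies directly to the quantum part of HyQuRP.

**Corollary 4.** *For every dual-equivariant circuit on $N$ pairs, every $\gamma>0$ and every $k\ge2$, there are functions $\phi^\pm$ such that all $\gamma$-spread clouds satisfy*

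$$
\big|f_{ij}^\pm(\mathsf P)-\phi^\pm(p_i,p_j,M_k(\mathsf P))\big|\le12\Big(\frac{Ck}{\gamma N}\Big)^{(k-1)/2}.
$$

*Proof.* By equivariance it suffices to treat $(i,j)=(1,2)$. Define $\phi^\pm$ by evaluating $f_{12}^\pm$ on any one cloud with the given arguments, and apply Proposition 1. ∎

For $k=2$, the rest of the cloud enters through $\binom73=35$ pooled numbers, up to an error $O(N^{-1/2})$. Additional layers or generators can change the function $\phi^\pm$, but not its arguments.

### B. Shapes that the classical head cannot separate

The classical head receives the multiset of vectors $(f_{ij}^+,f_{ij}^-)$. These depend on the individual points, so the head can learn more than $M_k$. The obstruction nevertheless persists for suitable shapes.

We use Patterson's homometric sets [10], $A=\{0,1,3,4\}$ and $A'=\{0,1,2,5\}$ in $\mathbb Z_8$. Each residue occurs equally often as a difference in $A$ and in $A'$.

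Fix $k\ge3$ and put $n=2k+1$. Choose a finite *profile* of points of the ball in an open half-plane bounded by the $z$-axis. Form $\mathsf P$ by rotating the profile about that axis through the angles $2\pi j/(8n)$, for $j\in\mathbb Z_{8n}$ with $j\bmod8\in A$. Form $\mathsf P'$ from $A'$ in the same way.

**Proposition 5.** *The clouds $\mathsf P$ and $\mathsf P'$ are not congruent. If $\mathsf P$ is $\gamma$-spread, their pairs can be matched so that, for every dual-equivariant circuit, matched features differ by at most $12(Ck/(\gamma N))^{(k-1)/2}$.*

*Proof.* A finite rotation group has at most one axis of order at least $7$, so a congruence must preserve the $z$-axis. It would then map $A$ to $A'$ by a translation or reflection. This is impossible, because only $A'$ contains three consecutive residues.

Both clouds consist of four regular $n$-gons for each profile point. The sum over such a polygon of a polynomial of degree $2k<n$ in $q$ does not depend on its azimuth. Thus $M_k(\mathsf P)=M_k(R\mathsf P')$ for every axial rotation $R$.

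By homometry, the pairs can be matched so that matched pairs differ by an axial rotation. For each match, rotate and relabel $\mathsf P'$ to make the two pairs coincide, and apply Proposition 1. ∎

Now sample the profile more and more densely and evenly from a fixed planar region. Then $\mathsf P$ and $\mathsf P'$ sample two fixed finned shapes, and $\gamma$ stays bounded below.

The bound of Proposition 1 also applies to the spectral projectors of $\mathcal C^\dagger H^\pm_{ij}\mathcal C$, and hence to the outcome distributions. Suppose that each of the $N(N-1)$ features is estimated from its own $s$ shots. The matched records then have total variation distance $O(sN^{2-(k-1)/2})$. Any head that is symmetric in the pairs needs $s=\Omega(N^{(k-5)/2})$ shots to gain a constant advantage. A large fixed $k$ exceeds any prescribed polynomial budget.

### C. Mirror images

The generators chosen in [1] also lose some information exactly, for every $N$. For $2\le r\le N$, they are

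$$
P_r^\pm=\frac1{r!}\sum_{(j_1,\dots,j_r)}\ \sum_{s\in\{0,1\}^r}(\pm1)^{s_1+\dots+s_r}\,\tau^s_{j_1\dots j_r}.
$$

The first sum runs over tuples of distinct pairs, and $\tau^s_{j_1\dots j_r}$ cyclically permutes the qubits $(j_1,s_1),\dots,(j_r,s_r)$.

**Observation 6.** *For odd $r$, one has $P_r^-=0$. Every circuit generated by the $P_r^\pm$ gives the same features $f_{ij}^\pm$ on a cloud and on its mirror image.*

*Proof.* Expand a cycle in Pauli strings. The string $\sigma_{a_1}\otimes\dots\otimes\sigma_{a_r}$ has coefficient $2^{-r}\operatorname{Tr}(\sigma_{a_1}\cdots\sigma_{a_r})$, up to the orientation of the cycle. The signed sum over $s$ removes all strings with an identity factor. The sum over orderings symmetrizes the trace. The symmetrized trace is the polarization of $\operatorname{Tr}[(x\cdot\vec\sigma)^r]$, which vanishes for odd $r$.

Let $T$ swap the two qubits within every pair. It commutes with $P_r^+$ and $H_{ij}^\pm$, and $TP_r^-T=(-1)^rP_r^-=P_r^-$. Since $T|\psi_{\mathsf P}\rangle=(-1)^N|\psi_{-\mathsf P}\rangle$, the features are invariant under $\mathsf P\mapsto-\mathsf P$. Rotation invariance extends this to all of $\mathrm O(3)$. ∎

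Reference [1] lists blindness to mirror images as a drawback of inner-product encodings. With these generators, HyQuRP shares it.

### D. Comparison to earlier results

The simulation algorithms of [5, 6] describe permutation-equivariant circuits by data of size polynomial in $N$. Theorem 3 bounds their dependence on the input by a quantity independent of $N$. Degree bounds for polynomial invariants of point clouds [11] concern exact separation, rather than bounded observables measured with finite accuracy.

The closest precedents are classical. If the states $\rho_i$ commute, $\Omega_{\mathsf P}^\emptyset$ is equivalent to a Poisson multinomial distribution. Moment matching for these distributions is developed in [12, 13]. Diakonikolas, Kane and Stewart [14] obtained covering numbers governed by powers of $L/\log L$, and Theorem 3(b) is a counterpart of that phenomenon. Han and Niles-Weed [15] study permutation mixtures through a $\chi^2$ expansion and the spectral gap of a doubly stochastic overlap matrix. Appendix A adapts this idea using the quantum $\chi^2$ norm of [16].

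These classical results do not cover the noncommuting states and collective measurements considered here. Our lower bound must also hold after averaging over rotations.

## V. Conclusion and Discussion

We determined how many numbers about a cloud can influence dual-equivariant circuits on the singlet-pair encoding. The answer is at most of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^3$, and this order is attained. On spread clouds at inverse-polynomial accuracy, the global information in each feature reduces to a bounded number of pooled moments.

The bounds are asymptotic and do not address the accuracies reported in [1] for $N\le6$. The lower bound allows all dual-invariant observables, so the Heisenberg readout alone may see less. We also make no claim about the cost of evaluating $\phi^\pm$.

The upper bounds use that the data enter once, in a product state. They leave open how the effective dimension grows when the data are uploaded again between entangling layers, or when the block size increases with $N$.

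## Appendix A: Proof of Proposition 1

The trace norm in question is at most $2$, and $m\le N$. By enlarging $C$, we may assume that $N$ exceeds any fixed constant. The two clouds have the same $\bar\rho$. Put $n=N-|J|$, and let primes refer to $\mathsf P'$.

### 1. A spectral gap

Equip the $4\times4$ matrices with the Hilbert–Schmidt inner product, and define

$$
A_0=\bar\rho^{1/2},\qquad A_i=\bar\rho^{-1/4}\rho_i\bar\rho^{-1/4},\qquad u_i=(A_i-A_0)/\sqrt N .
$$

We have $\langle A_0,A_0\rangle=\langle A_0,A_i\rangle=1$. Thus $u_i\in A_0^\perp\cong\mathbb C^{15}$ and $\sum_iu_i=0$. Moreover,

$$
\langle u_i,u_j\rangle=W_{ij}-1/N,\qquad W_{ij}:=\operatorname{Tr}(\rho_iE_j).
$$

In particular, $|u_i|^2\le\ell_i$.

The rows of $W$ are the outcome distributions of one measurement on the states $\rho_i$. By (1), any two rows have total variation distance at most $\eta$. Hence $\operatorname{osc}(Wv)\le\eta\operatorname{osc}(v)$ for real $v$, where $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

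Let $v$ be a real eigenvector of the Gram matrix $(\langle u_i,u_j\rangle)$ with eigenvalue $\lambda>0$. It is orthogonal to the constant vector, so $Wv=\lambda v$ and $\operatorname{osc}(v)>0$. It follows that $\lambda\le\eta$. Therefore

$$
\sum_i|\langle x,u_i\rangle|^2\le\eta|x|^2\qquad(x\in\mathbb C^{15}). \tag{A1}
$$

### 2. An integral bound

Let $Y=\Omega_{\mathsf P}^J-\Omega_{\mathsf P'}^J$ and $\tau=\bar\rho^{\otimes n}$. The operator $Y$ is supported on the support of $\tau$, and $\|\tau^{1/4}\|_4=1$. Hölder's inequality gives

$$
\|Y\|_1\le\|\tau^{-1/4}Y\tau^{-1/4}\|_2 .
$$

The operator on the right is the difference of the symmetrizations of $\bigotimes_{i\notin J}A_i$ and $\bigotimes_{i\notin J}A_i'$. It is a vector in $\operatorname{Sym}^n(\mathbb C^{16})$. The projector onto this space is $\binom{n+15}{15}\int|z\rangle\langle z|^{\otimes n}dz$, with $z$ a uniform unit vector.

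Up to a phase, write $z=(A_0+w)/\sqrt{1+|w|^2}$ with $w\in\mathbb C^{15}$. The density of $w$ is $15!\,\pi^{-15}(1+|w|^2)^{-16}$. Substituting $w=x/\sqrt N$ and using $\binom{n+15}{15}\le CN^{15}$, we obtain

$$
\|Y\|_1^2\le C\int_{\mathbb C^{15}}\frac{|G(x)-G'(x)|^2}{(1+s)^{n+16}}\,dx, \tag{A2}
$$

where $s=|x|^2/N$ and $G(x)=\prod_{i\notin J}(1+\langle x,u_i\rangle)$.

### 3. Decay of the integrand

Since $\sum_iu_i=0$, $|u_i|\le1$ and $|J|\le2$, we have $|\sum_{i\notin J}u_i|\le2$. The arithmetic–geometric mean inequality and (A1) give

$$
|G(x)|^2\le\Big(1+\frac{4|x|+\eta|x|^2}{n}\Big)^n .
$$

For bounded $|x|$, this is bounded. Put $\eta'=(1+\eta)/2$. When $N$ and $|x|$ exceed suitable constants, the right-hand side is at most $(1+\eta's)^n$. Also,

$$
\frac{1+\eta's}{1+s}\le\exp\big(-\tfrac12(1-\eta')\min\{s,1\}\big).
$$

The same estimates hold for $G'$. Thus, for all $x$,

$$
\max\{|G(x)|,|G'(x)|\}^2(1+s)^{-n}\le Ce^{-c\min\{|x|^2,N\}}. \tag{A3}
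$$

We have $\int(1+s)^{-16}dx=CN^{15}$ and $m\le N$. The region $|x|>\sqrt m/2$ therefore contributes at most $Ce^{-cm}$ to (A2). This is at most $(Ck/m)^{k-1}$, because $e^{-y}\le(k-1)!/y^{k-1}$.

### 4. Cancellation near the origin

Let $|x|\le\sqrt m/2$. Remove the points common to both clouds, with multiplicity. The remaining multisets $Q,Q'$ have equal moments through order $k$. All their points have leverage at most $1/m$, so they satisfy $|\langle x,u_i\rangle|\le|x|/\sqrt m\le1/2$. We can thus write $G'=Ge^\Delta$ with

$$
\Delta=\sum_{Q'}\log(1+\langle x,u_i'\rangle)-\sum_Q\log(1+\langle x,u_i\rangle).
$$

The vector $u_i$ is the same affine function of $\rho_i$ in both clouds. Hence the Taylor terms of order at most $k$ cancel. For $|z|\le1/2$, the remainder of $\log(1+z)$ is at most $|z|^{k+1}$. By (A1),

$$
|\Delta|\le2|x|^{k+1}m^{-(k-1)/2}.
$$

Finally, $|G-G'|\le|\Delta|\max\{|G|,|G'|\}$. By (A3), this region contributes at most

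$$
Cm^{-(k-1)}\int_{\mathbb C^{15}}|x|^{2k+2}e^{-c|x|^2}dx\le(Ck/m)^{k-1}.
$$

Adding the two regions and taking square roots proves the bound. The statement for spread clouds follows from (2). ∎

## Appendix B: Proof of Proposition 2

We write $\mathsf B$ for any quantity bounded by $N^{Ck}$. Since $k\le N$, this includes $C^k$, $k^{Ck}$ and $(2k)!$.

For a polynomial $\Phi$, let $\|\Phi\|$ be the sum of the absolute values of its coefficients. In degree $O(k)$ and a fixed number of variables, this norm agrees with the supremum on any fixed box up to a factor $C^k$.

### 1. The base cloud

Choose $2k+1$ equally spaced radii in $[1/2,3/4]$, and divide the $N$ points as evenly as possible among these spheres. Since $N\ge C_0k^3$, the existence theorem of [9] lets us place a spherical $4k$-design on each sphere. Call this cloud $\mathsf P^0$. Its mean state is at least $\frac13\sin^2(1/(2\Theta))\,I$.

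For $h\in\mathbb R^N$ with $|h|\le1/N$, define $\mathsf P[h]$ by replacing each $\theta_i$ with $\theta_i+h_i$ and keeping $\omega_i$ fixed. For large $C_0$, this cloud lies in the unit ball and is $\gamma_0$-spread.

### 2. Invariant statistics

For a real symmetric $4\times4$ matrix $X$, put

$$
F_{\mathsf P}(X)=\prod_i(1+q_i^TXq_i),\qquad\bar F_{\mathsf P}(X)=\int_{\mathrm{SO}(3)}F_{\mathsf P}(R^TXR)\,dR .
$$

The degree-$j$ part of $\bar F_{\mathsf P}(X)$ is the expectation of the degree-$j$ part of $\int(I+R^TXR)^{\otimes N}dR$. That is a dual-invariant observable of norm at most $N^j\|X\|^j$.

Let $\Phi$ be a polynomial of degree at most $2k$ on symmetric matrices. Assume that it is invariant under $Y\mapsto RYR^T$ and vanishes on matrices of rank at most one. Define a linear functional on power series in $X$ by

$$
\mathcal L_\Phi\big(e^{-\operatorname{Tr}XY}\big)=\Phi(Y).
$$

Equivalently, $\mathcal L_\Phi$ applies $\Phi(-\partial_X)$ at $X=0$. It is rotation invariant and depends only on terms of degree at most $2k$. Set

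$$
Z_\Phi(\mathsf P)=\mathcal L_\Phi\big(\bar F_{\mathsf P}/F_{\mathsf P^0}\big).
$$

The coefficients of $1/F_{\mathsf P^0}$ through degree $2k$ are bounded by $\mathsf B$. Hence

$$
|Z_\Phi(\mathsf P)-Z_\Phi(\mathsf P')|\le\mathsf B\,\|\Phi\|\,\max_f|f(\mathsf P)-f(\mathsf P')|, \tag{B1}
$$

where $f$ ranges over invariant features.

Now take $\mathsf P=\mathsf P[h]$, and put

$$
\nu=\sum_i(\delta_{q_i}-\delta_{q_i^0}),\qquad\Lambda(X)=\int\log(1+q^TXq)\,d\nu(q).
$$

Then $F_{\mathsf P}=F_{\mathsf P^0}e^\Lambda$. By the design property, $\log F_{\mathsf P^0}$ is rotation invariant through degree $2k$, and so is $F_{\mathsf P^0}$. It follows that $Z_\Phi(\mathsf P)=\mathcal L_\Phi(e^\Lambda)$.

The identity $\log(1+x)=\int_0^\infty(1-e^{-\alpha x})e^{-\alpha}\,d\alpha/\alpha$ holds coefficient by coefficient. Since $\Phi$ vanishes in rank at most one, we get $\mathcal L_\Phi(1)=\mathcal L_\Phi(\Lambda)=0$ and $\mathcal L_\Phi(\Lambda^2)=\iint K_\Phi\,d\nu\,d\nu$, where

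$$
K_\Phi(q,q')=\int_0^\infty\!\!\int_0^\infty\Phi(\alpha qq^T+\beta q'q'^T)\,e^{-\alpha-\beta}\,\frac{d\alpha\,d\beta}{\alpha\beta}.
$$

The degree-$j$ part of $\Lambda$ has norm at most $C^jN|h|$. The terms of $e^\Lambda$ with three or more factors therefore contribute at most $\mathsf B\|\Phi\||h|^3$. Taylor expansion of $K_\Phi$ in $\theta$ and $\theta'$ now gives

$$
Z_\Phi(\mathsf P[h])=\tfrac12h^T\widetilde K_\Phi h+O\big(\mathsf B\|\Phi\||h|^3\big),\qquad(\widetilde K_\Phi)_{ij}=\partial_\theta\partial_{\theta'}K_\Phi(q_i^0,q_j^0). \tag{B2}
$$

### 3. A large space of kernels

The polynomials

$$
\mathsf s(Y)=\tfrac12\big((\operatorname{Tr}Y)^2-\operatorname{Tr}Y^2\big),\qquad\mathsf u(Y)=Y_{00}\operatorname{Tr}Y-(Y^2)_{00}
$$

are rotation invariant and vanish in rank at most one. Let $\mathcal F$ be the real span of

$$
\Phi_{abr}=\frac{Y_{00}^a\,\mathsf u^b\,\mathsf s^{r-b}}{\Gamma(a+2r)\,\mathrm{Beta}(r,r)},\qquad a\ge0,\quad r\ge1,\quad 0\le b\le r,\quad a+r\le k .
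$$

There are $\binom{k+3}3-(k+1)\ge k^3/6$ index triples. Each $\Phi_{abr}$ has degree at most $2k$ and norm at most $\mathsf B$. We claim that their kernels are linearly independent and that

$$
\|\Phi\|\le\mathsf B\sup_{S^3\times S^3}|K_\Phi|\qquad(\Phi\in\mathcal F). \tag{B3}
$$

For generic $q,q'\in S^3$, let $\lambda$ be the squared length of the projection of $e_0$ onto their span. Let $\varphi,\varphi'$ be their angles in that plane, measured from the projection. Then $q_0^2=\lambda\cos^2\varphi$ and $q_0'^2=\lambda\cos^2\varphi'$. Put

$$
S=\sin^2(\varphi-\varphi'),\qquad w=\tfrac12(q_0^2+q_0'^2),\qquad d=\tfrac12(q_0^2-q_0'^2).
$$

At $Y=\alpha qq^T+\beta q'q'^T$, we have $\mathsf s=\alpha\beta S$ and $\mathsf u=\alpha\beta\lambda S$. Also,

$$
w=\tfrac\lambda2\big(1+\cos(\varphi+\varphi')\cos(\varphi-\varphi')\big),\qquad d=-\tfrac\lambda2\sin(\varphi+\varphi')\sin(\varphi-\varphi').
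$$

Thus the values of $(w,\lambda,S)$ cover a fixed box in $\mathbb R^3$, and

$$
d^2=S\Big(\frac{\lambda^2}4-\frac{(w-\lambda/2)^2}{1-S}\Big). \tag{B4}
$$

In the integral defining the kernel, change variables to $\alpha+\beta$ and $\zeta=(\alpha-\beta)/(\alpha+\beta)$. This gives

$$
K_{\Phi_{abr}}=\lambda^bS^r\,\mathbb E(w+\zeta d)^a=\lambda^bS^r\sum_{j\ge0}\binom a{2j}\mathbb E[\zeta^{2j}]\,w^{a-2j}d^{2j},
$$

where $\zeta\in[-1,1]$ has density proportional to $(1-\zeta^2)^{r-1}$.

Use (B4) to regard these kernels as power series in $(w,\lambda,S)$. Let $\|\cdot\|_*$ be the $\ell^1$ norm of the coefficients, with weight $t^r$ on $w^a\lambda^bS^r$, where $t=1/(6k^2)$. This norm is submultiplicative, and (B4) gives $\|d^2\|_*\le3t$. Hence

$$
\|K_{\Phi_{abr}}-w^a\lambda^bS^r\|_*\le t^r\big(\cosh(k\sqrt{3t})-1\big)\le\tfrac12t^r .
$$

The leading monomials are distinct. For $\Phi=\sum c_{abr}\Phi_{abr}$, it follows that

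$$
\|K_\Phi\|_*\ge\tfrac12\sum|c_{abr}|\,t^r\ge\tfrac12t^k\sum|c_{abr}| .
$$

On the other hand, $(1-S)^kK_\Phi$ is a polynomial of degree $O(k)$ in $(w,\lambda,S)$. On the fixed box it is bounded by $\sup|K_\Phi|$. Since $\|(1-S)^{-k}\|_*\le2$, we obtain $\|K_\Phi\|_*\le C^k\sup|K_\Phi|$. This proves the claim.

### 4. From quadratic to linear forms

Let $\mathcal V\subset L^2(S^3)$ be the space of real homogeneous polynomials of degree $2k$. Under rotations it decomposes as

$$
\mathcal V=\bigoplus_{l=0}^{2k}\mathcal R_l\otimes\mathcal H_l .
$$

Here $\mathcal H_l$ is the $(2l+1)$-dimensional space of spherical harmonics in $\omega$. The space $\mathcal R_l$ is spanned by $\sin^j\theta\cos^{2k-j}\theta$ for $j=l,l+2,\dots$ with $j\le2k$. Its dimension is $r_l=\lfloor k-l/2\rfloor+1$.

For $\Phi\in\mathcal F$, the kernel $K_\Phi$ is symmetric and rotation invariant. It is an even polynomial of degree at most $2k$ in each argument. It therefore defines an operator $\bigoplus_lK_l\otimes I$ on $\mathcal V$, with each $K_l$ symmetric. This is the decomposition used in Kam's autocorrelation analysis [17].

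Choose orthonormal bases $\xi_{lj}$ of $\mathcal R_l$ and $Y_{lj}$ of $\mathcal H_l$, indexed from $j=1$. Let $\mathcal F'\subseteq\mathcal F$ be the subspace on which

$$
K_0=0,\qquad(K_l)_{jj'}=0\ \text{ whenever }j,j'>2l+1 .
$$

Since $r_l-2l-1\le k-5l/2$, the number of conditions is at most

$$
\tfrac12\int_0^{2k/5}(k-5l/2)^2\,dl+O(k^2)=k^3/15+O(k^2).
$$

Thus $\dim\mathcal F'\ge k^3/10-O(k^2)\ge k^3/20$ for $k\ge k_0$.

Let $\mathcal V_+$ be the sum of the components with $l\ge1$, and put

$$
v=\sum_{l\ge1}\ \sum_{j\le\min\{r_l,\,2l+1\}}\xi_{lj}\otimes Y_{lj}\in\mathcal V_+ .
$$

For $\Phi\in\mathcal F'$, every nonzero entry of $K_l$ lies in its first $2l+1$ rows or columns. By symmetry,

$$
\|K_\Phi v\|^2\ge\tfrac12\sum_l\|K_l\|_2^2 .
$$

With normalized measure on $S^3$, the supremum of a kernel on $\mathcal V$ is at most $\dim\mathcal V$ times its operator norm. Together with (B3), this gives

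$$
\|\Phi\|\le\mathsf B\,\|K_\Phi v\|\qquad(\Phi\in\mathcal F'). \tag{B5}
$$

Define $\mathcal D:\mathcal V_+\to\mathbb R^N$ by $(\mathcal D\phi)_i=\partial_\theta\phi(q_i^0)$. We claim that

$$
\|\phi\|\le\mathsf B\,|\mathcal D\phi|. \tag{B6}
$$

The design property gives $\int|\partial_\theta\phi(\theta,\omega)|^2d\omega\le|\mathcal D\phi|^2$ at each of the $2k+1$ radii. For fixed $\omega$, the function $\partial_\theta\phi$ is a trigonometric polynomial of degree at most $k$ in $2\theta$. Lagrange interpolation at nodes spaced $c/k$ apart extends the bound to all $\theta$, with a factor $\mathsf B$. Every $\phi\in\mathcal V_+$ vanishes at $\theta=0$, so integration in $\theta$ proves (B6).

By (B6), there is $g_0\in\mathbb R^N$ with $\mathcal D^*g_0=v$ and $|g_0|\le\mathsf B$. For $\Phi\in\mathcal F'$, we have $\widetilde K_\Phi=\mathcal DK_\Phi\mathcal D^*$, and hence $\widetilde K_\Phi g_0=\mathcal DK_\Phi v$. Combining (B5) and (B6) yields

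$$
\|\Phi\|\le\mathsf B\,|\widetilde K_\Phi g_0|\qquad(\Phi\in\mathcal F'). \tag{B7}
$$

### 5. The family of clouds

By (B7), the space $\mathcal G=\{\widetilde K_\Phi g_0:\Phi\in\mathcal F'\}$ has dimension at least $k^3/20$. For a unit vector $g\in\mathcal G$, define

$$
\mathsf P_g=\mathsf P[\delta(g_0+g)],\qquad\delta=N^{-C_1k}.
$$

For large $C_1$, the displacement has norm at most $1/N$. This is therefore a continuous family of $\gamma_0$-spread clouds.

Write $g=\widetilde K_\Phi g_0$. Then $g^T\widetilde K_\Phi g_0=1$, and $\|\Phi\|\le\mathsf B$ by (B7). Equation (B2) gives

$$
Z_\Phi(\mathsf P_g)-Z_\Phi(\mathsf P_{-g})=2\delta^2+O(\mathsf B\delta^3).
$$

The bound $\mathsf B$ does not depend on $C_1$, so this difference is at least $\delta^2$ for large $C_1$. By (B1), some invariant feature differs on $\mathsf P_g$ and $\mathsf P_{-g}$ by at least $\delta^2/\mathsf B$. After enlarging $C_0$, this is at least $N^{-C_0k}$. ∎
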